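# How Much Independence Is Needed to Recover a Subhypergraph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information limits for recovering $n$ planted vertices in an $m$-uniform hypergraph on $N$ vertices were derived for mutually independent edges. We ask what remains of them when the edges are only $k$-wise independent. Suppose that $n\le N^{1-\epsilon}$ and that the two edge distributions have a bounded log-likelihood ratio and Kullback–Leibler divergence $D$. Put $\lambda=D(n^2/N)^{m-1}$ and $k_*=(\log^mN/D)^{1/(m-1)}$. We show that the known limits for weak and exact recovery hold, with their sharp constants, when $k\ge Ck_*$. If $\lambda\le N^{-\epsilon}$, this order is optimal: for $k\le ck_*$ there is a $k$-wise independent model in which no estimator is asymptotically better than the empty set. If $\lambda\ge N^{\epsilon}$, a constant $k$ suffices. The required independence thus jumps at the conjectured computational threshold, although computation is unrestricted. We also treat hypothesis testing, where the jump occurs at a different place.

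## 1. Introduction

A weighted $m$-uniform hypergraph on $[N]=\{1,\dots,N\}$ is an array $A=(A_e)$ indexed by the $m$-subsets $e$ of $[N]$, which we call edges. In the planted subhypergraph model, $S^*$ is a uniformly random $n$-subset of $[N]$ and
$$
A_e\sim\begin{cases}P,&e\subset S^*,\\ Q,&\text{otherwise.}\end{cases}\tag{1}
$$
An estimator $\widehat S$ achieves *weak recovery* if $|\widehat S\triangle S^*|/n\to0$ in probability, and *exact recovery* if $\mathbb P(\widehat S=S^*)\to1$.

Write $L=\log\frac{dP}{dQ}$, $D=D(P\|Q)>0$, $\phi(s)=\log\mathbb E_Qe^{sL}$ and $E_Q(\gamma)=\sup_s(s\gamma-\phi(s))$. The parameters $n,P,Q$ may vary as $N\to\infty$. We fix $m\ge2$ and $b,\epsilon>0$, and assume throughout that
$$
|L|\le b,\qquad m\le n\le N^{1-\epsilon}.\tag{2}
$$

Yuan and Shang [18] found the information limits of this model, extending the graph case of Hajek, Wu and Xu [9]. Under (2), their conditions are
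$$
\liminf\frac{\binom nmD}{n\log(N/n)}>1,\tag{3}
$$
$$
\liminf\frac{\binom n{m-1}E_Q(\gamma)}{\log N}>1,\qquad\text{where }\gamma=\frac{\log(N/n)}{\binom n{m-1}}.\tag{4}
$$
Weak recovery is possible under (3), and exact recovery is possible under (3) and (4). The corresponding non-strict inequalities are necessary.

Formula (1) prescribes only the law of each single edge. The proofs in [9, 18] also use the mutual independence of all $\binom Nm$ edges given $S^*$. We ask how much of that independence is needed.

A *$k$-wise independent model* is a joint law of $(S^*,A)$ in which $S^*$ is uniform and, given $S^*$, any $k$ edges are independent with the laws (1). A task is *possible under $k$-wise independence* if one procedure, depending only on $N,n,P,Q$, succeeds for every sequence of such models. Our impossibility results hold even for procedures that know the model.

Alon and Nussboim [2] studied which combinatorial properties of random graphs survive under $k$-wise independence, with no planted set. Bresler, Guo and Polyanskiy [4] studied computational hardness of planted problems under a specific dependence, created by adding triangles. For independent edges, the testing boundary is in [19], and statistical and computational limits of recovery are studied in [6, 13, 17]. For Bernoulli edges, Fu and Sohn [8] recently found the sharp threshold for low-degree polynomial estimators, with a lower bound for degrees up to order $D^{-1/(m-1)}$. Such bounds restrict the estimator, and deriving consequences for other procedures is a problem of current interest [11]. We know of no earlier information limits for (1) under limited independence.

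Table 1 summarizes our results in terms of
$$
k_*=\Big(\frac{\log^mN}{D}\Big)^{\frac1{m-1}},\qquad \lambda=D\Big(\frac{n^2}N\Big)^{m-1},\qquad \lambda_0=D\Big(\frac{n^2}N\Big)^{m}.
$$

*Table 1. The least $k$ for which each task is possible.*

| Region | Task | Least $k$ |
|---|---|---|
| (3) and $\lambda\le N^{-\epsilon}$ | Weak recovery | $\Theta(k_*)$ |
| (3), (4) and $\lambda\le N^{-\epsilon}$ | Exact recovery | $\Theta(k_*)$ |
| $\lambda\ge N^{\epsilon}$ | Weak and exact recovery | $O(1)$ |
| (3) and $\lambda_0\le N^{-\epsilon}$ | Testing | $\Theta(k_*)$ |
| $\lambda_0\to\infty$ | Testing | at most $2$ |

When the ratio in (3) is of constant order, $\lambda$ is polynomially small and $k_*\asymp\log\binom Nn$. So the limits of [18] require independence of the same order as the entropy of $S^*$.

The jump in the required independence occurs around $\lambda\asymp1$, which is the low-degree threshold of [8]. Below it, $k_*$ agrees up to logarithmic factors with the logarithm of the running time of the subset searches in [5, 7, 8]. Under limited independence, the conjectured computational barrier therefore becomes an information barrier.

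The table also strengthens the observation of [18] that testing is easier than recovery. Take $m=3$, $n=N^{3/4}$ and $D=N^{-5/4}$. Pairwise independence suffices for testing, while recovery needs $k\asymp N^{5/8}\log^{3/2}N$.

We do not determine the constant in front of $k_*$. In the window $\lambda=N^{o(1)}$ we give upper and lower bounds on $k$, but they do not match in general.

## 2. Main Results

The constants $C,c>0$ depend only on $m$ and $b$ unless indicated otherwise, and may change from line to line. Put $L_e=L(A_e)$ and $L(S)=\sum_{e\subset S}L_e$. Let $\widehat S_{ML}$ maximize $L(S)$ over all $n$-sets. This is the maximum likelihood estimator of the independent model.

**Theorem 2.1 (Weak Recovery).** *If (3) holds and $k\ge Ck_*$, then $\widehat S_{ML}$ achieves weak recovery in every $k$-wise independent model. Conversely, suppose that*
$$
\lambda\log N\to0,\qquad k\le c\Big(\frac{\log^m(1/\lambda)}{D}\Big)^{\frac1{m-1}}.\tag{5}
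$$
*Then there is a $k$-wise independent model in which every estimator satisfies*
$$
\mathbb E|\widehat S\triangle S^*|\ge(1-o(1))n,\qquad \mathbb P\big(|\widehat S\triangle S^*|\le n/2\big)\le\tfrac12+o(1).\tag{6}
$$

If $\lambda\le N^{-\epsilon}$, then (5) covers all $k\le c\,\epsilon^{m/(m-1)}k_*$, so the two parts match up to a constant factor.

The converse also constrains polynomials in the independent model. An estimator of the membership vector whose coordinates have degree at most $k/2$ has the same mean squared error in all $k$-wise independent models. Rounding it at $1/2$ and applying (6) shows that this error is at least $(1/4-o(1))n$.

For unweighted hypergraphs, Theorem 2.1 and Theorem 2.3 below give the following.

**Corollary 2.2.** *Let $P=\mathrm{Bern}(p_1)$, $Q=\mathrm{Bern}(p_0)$ and $n=\lfloor N^a\rfloor$, with $0<p_0<p_1<1$ and $0<a<1$ fixed. The least $k$ for which weak recovery is possible has order $(\log N)^{m/(m-1)}$ if $a<1/2$, and is bounded if $a>1/2$. The same holds for exact recovery.*

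Thus for $a<1/2$ a graph needs independence of order $\log^2N$, while a 3-uniform hypergraph needs only order $\log^{3/2}N$.

The difficulty in the sufficiency proof is that $k$ may be far too small for a union bound over all $n$-sets. We instead average over subsets of the size used in [5, 7].

For necessity we plant a twin $S'$ that is exchangeable with $S^*$. Given $S^*$, the twin must leave no trace on any $k$ edges. Quiet planting [3] and comparisons of one community with two [15] serve related purposes for low-degree tests. Here a plain second copy would double the excess edge weight, while a centered copy would differ from $S^*$ in its vertex degrees. We resolve this by putting both sets in a random half $V$ of the vertices, raising the other degrees in $V$ to the level of a planted vertex, and compensating outside $V$.

**Proof of Theorem 2.1. (Sufficiency).** Condition on $S^*$. For $T\subset S$, let $L(S,T)$ be the sum of $L_e$ over the edges $e\subset S$ that meet $T$, and let $W(S,T)=L(S,T)-\mathbb EL(S,T)$. If $|S|=n$ and $|T|=j$, the number of terms is
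$$
M_j=\binom nm-\binom{n-j}m\ge\frac jn\binom nm .
$$
For an $n$-set $S$ with $|S\setminus S^*|=j$,
$$
L(S)-L(S^*)=L(S,S\setminus S^*)-L(S^*,S^*\setminus S).\tag{7}
$$
The first sum on the right involves only edges of law $Q$ and has nonpositive mean. The second has mean $M_jD$. Let $K=K(m,b)\ge3$ be a large constant, chosen in Case 1.

*Case 1: $n^{m-1}D\ge K\log N$.* Here we prove exact recovery. Put
$$
v=\big\lceil(K\log N/D)^{1/(m-1)}\big\rceil,\qquad a=\frac{v^{m-1}D}{12\,m!},\qquad r_i=2i\lceil\log N\rceil .
$$
Then $v\le n$, and $v\to\infty$ because $D\le b$. For $1\le i\le v$ we have $r_i\le iv^{m-1}D$, and $r_i\le k$ if the constant in $k\ge Ck_*$ is large.

Let $\mathcal F_i$ be the set of pairs $(S_0,T_0)$ with $T_0\subset S_0$, $|S_0|=v$, $|T_0|=i$ and $S_0\setminus T_0\subset S^*$. Then $|\mathcal F_i|\le N^i\binom n{v-i}\le N^{2i}\binom nv$. Each $W(S_0,T_0)$ has at most $iv^{m-1}$ terms. For large $K$, Lemma 3.1(ii) gives
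$$
\|W(S_0,T_0)\|_{r_i}\le C_1\sqrt{3/K}\;iv^{m-1}D\le e^{-3}ia .
$$
Hence the nonnegative random variable
$$
\Xi=\binom nv^{-1}\sum_{i=1}^v\ \sum_{(S_0,T_0)\in\mathcal F_i}i\Big(\frac{W(S_0,T_0)}{ia}\Big)^{r_i}
$$
has mean at most $\sum_iiN^{-4i}$. So $\Xi\le1/N$ with probability tending to one.

On this event, take any $n$-set $S$ and any $T\subset S$ with $|T|=j\ge1$ and $S\setminus T\subset S^*$. Average over all $v$-subsets $S_0$ of $S$, with $T_0=S_0\cap T$ and $i=|T_0|$. The average of $W(S_0,T_0)$ is $\binom vm\binom nm^{-1}W(S,T)$, and the average of $i$ is $jv/n\ge1/N$. Terms with $i=0$ vanish, and $|w|\le ia+ia(w/(ia))^{r_i}$ for $i\ge1$ and all real $w$. Therefore
$$
|W(S,T)|\le\frac{\binom nm}{\binom vm}\,a\Big(\frac{jv}n+\Xi\Big)\le\frac{M_jD}3,\tag{8}
$$
where we used $\binom vm\ge v^m/(2\,m!)$. This applies to both sums in (7). Hence $L(S)<L(S^*)$ for all $S\ne S^*$.

*Case 2: $n^{m-1}D<K\log N$.* Now $k_*\ge K^{-1/(m-1)}n\log N$ and $n^mD\le Kn\log N$. Choose the constant in $k\ge Ck_*$ so large that $k\ge10n\log N$, and so that Lemma 3.1(iii) applies whenever the coefficients are bounded by $1$, $M\le n^m$ and $|x|\le n^mD+2\log N$.

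By (3), there is $\eta\in(0,1/4]$ such that eventually $M_jD\ge(1+4\eta)j\log(N/n)$ for all $j$. Apply Lemma 3.1(iii) to $L(S,S\setminus S^*)$, using $\mathbb E_Qe^L=1$. This gives
$$
\mathbb P\big(L(S,S\setminus S^*)\ge(1-\eta)M_jD\big)\le4e^{-(1-\eta)M_jD}\le4(n/N)^{(1+2\eta)j}.\tag{9}
$$
For $U\subset S^*$ with $|U|=j$, apply parts (i) and (iii) of the lemma to $-sL(S^*,U)$, with $s$ a small multiple of $\eta$. This gives
$$
\mathbb P\big(L(S^*,U)\le(1-\eta)M_jD\big)\le4(n/N)^{c\eta^2j}.
$$
Fix $\delta>0$. For $j\ge\delta n$ there are at most $(e/\delta)^j$ sets $U$ and at most $(e/\delta)^{2j}(N/n)^j$ sets $S$. By (7),
$$
\mathbb P\big(|\widehat S_{ML}\setminus S^*|\ge\delta n\big)\le4\sum_{j\ge\delta n}\Big[(e/\delta)^j(n/N)^{c\eta^2j}+(e/\delta)^{2j}(n/N)^{2\eta j}\Big]\to0 .
$$

**(Necessity).** Put $\kappa=e^{-2b}/2$ and $q=(1+\kappa)^{-1/2}$. Lemma 3.2 reduces each edge to one bit. It provides i.i.d. auxiliary variables $\omega=(\omega_e)$ and numbers $\theta_e=\theta(\omega_e)\in[0,1-\kappa]$ with $\mathbb E\theta_e^2\le CD$. It also provides a channel that turns $\omega_e$ and a bit of conditional mean
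$$
q^2\big(1-\theta_e\mathbf 1\{e\subset S^*\}\big)\tag{10}
$$
into an edge with the law (1).

Let $\mathbb U$ be the law of an array of i.i.d. $\mathrm{Bern}(q)$ bits indexed by the edges. Encode a bit $X_e$ by $\sigma_e=(q-X_e)/(1-q)$, which is bounded and has mean zero under $\mathbb U$. We say that a bit has *tilt* $w$ if its mean is $q(1-w)$. Its density with respect to $\mathrm{Bern}(q)$ is then $1+w\sigma_e$. Every $w\in[1-1/q,1]$ is a valid tilt.

*Step 1: the twin model.* Form $V$ by adding each vertex outside $S^*$ to $S^*$ independently with probability $1/2$. Given $V$, the set $S^*$ is a uniform $n$-subset of $V$. Let $S'$ be a conditionally independent uniform $n$-subset of $V$. All these sets are independent of $\omega$. Define
$$
\rho=\frac{2n}{N+n},\qquad\alpha=\rho^{m-1},\qquad g_e(S)=\mathbf 1\{e\subset S\}+\alpha|e\setminus S|,\qquad\bar g=\rho^m+m\alpha(1-\rho).
$$
Note that $\alpha\to0$ and $\bar g\to0$. Given $(\omega,V,S^*,S')$, draw three independent arrays of bits.

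* The bits $X^0_e$ are independent, with means $1-\theta_e\mathbf 1\{e\subset S^*\}$.
* In $X^1$, an edge $e\subset V$ has tilt $\alpha\theta_e|e\setminus S^*|$, and an edge with $|e\setminus V|\ge2$ has tilt $0$. The remaining edges form the disjoint blocks $\mathcal E_i=\{e:e\setminus V=\{i\}\}$, $i\notin V$. The bits of $\mathcal E_i$ have joint density, relative to i.i.d. $\mathrm{Bern}(q)$ bits, proportional to
$$
(2-\Pi_i)_+,\qquad\text{where }\Pi_i=\prod_{e\in\mathcal E_i}(1+\alpha\theta_e\sigma_e).
$$
The blocks and the other bits are mutually independent.
* The bits $X^2_e$ are independent. The tilt is $\theta_e(g_e(S')-\bar g)/(1-\theta_e\bar g)$ if $e\subset V$, and $0$ otherwise.

Let $X_e=X^0_eX^1_eX^2_e$, and obtain $A_e$ from $(\omega_e,X_e)$ through the channel, independently for each edge.

*Step 2: recovery fails in the twin model.* At most one of the two terms of $g_e(S^*)$ is nonzero. Hence the bits $X_e$ with $e\subset V$ are conditionally independent with means
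$$
q^2\,\frac{(1-\theta_eg_e(S^*))\,(1-\theta_eg_e(S'))}{1-\theta_e\bar g}.
$$
The other bits are conditionally independent of these, and their law involves neither $S^*$ nor $S'$. So $(S^*,S',A)$ and $(S',S^*,A)$ have the same law.

For any estimator, $d=|\widehat S\triangle S^*|$ and $d'=|\widehat S\triangle S'|$ therefore have the same law. Moreover, $d+d'\ge2n-2|S^*\cap S'|$ and $\mathbb E|S^*\cap S'|=\mathbb E[n^2/|V|]=o(n)$. It follows that
$$
\mathbb E\min(d,2n)\ge(1-o(1))n,\qquad\mathbb P(d\le n/2)\le\tfrac12+o(1).\tag{11}
$$

*Step 3: exact $k$-wise independence.* We make two replacements, each by a maximal coupling with fresh randomness.

By Lemma 3.3, the law of $X^1$ given $(\omega,S^*)$ is at expected total variation distance $o(1)$ from $\mathbb U$. Using only $(\omega,S^*,X^1)$, generate $\widetilde X^1$ whose law given $(\omega,S^*)$ is exactly $\mathbb U$, with $\mathbb P(\widetilde X^1\ne X^1)\to0$.

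By Lemma 3.5(i), the law of $X^2$ given $(\omega,V)$ is at expected distance $o(1)$ from a law $\nu_{\omega,V}$ that agrees with $\mathbb U$ on every $k$ coordinates. Using only $(\omega,V,X^2)$, generate $\widetilde X^2$ with conditional law $\nu_{\omega,V}$ and $\mathbb P(\widetilde X^2\ne X^2)\to0$. Given $(\omega,V)$, this array is independent of $(S^*,X^0,\widetilde X^1)$, because the pair $(S',X^2)$ is.

Build $\widetilde A$ from $X^0\widetilde X^1\widetilde X^2$ as before, coupled so that $\mathbb P(\widetilde A\ne A)\to0$. Fix $k$ edges and condition on $(\omega,S^*)$. The arrays $X^0$ and $\widetilde X^1$ are independent and have product laws. Given these arrays and $V$, the $k$ bits of $\widetilde X^2$ are i.i.d. $\mathrm{Bern}(q)$. So the $k$ product bits are independent with the means (10).

The $\omega_e$ are i.i.d. and independent of $S^*$. Hence $(S^*,\widetilde A)$ is a $k$-wise independent model. It inherits (11) through the coupling, which proves (6). ∎

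Next we show that the sharp condition for exact recovery also survives, and that much less independence is needed when $\lambda$ is large.

**Theorem 2.3 (Exact Recovery).** *Exact recovery is possible under $k$-wise independence in each of the following cases:*

1. *(3) and (4) hold and $k\ge Ck_*$;*
2. *$\lambda\ge N^\epsilon$ and $k\ge2+2/\epsilon$;*
3. *$\lambda\ge C\log N$ and $k\ge2\lceil\log N\rceil$.*

*Conversely, it is impossible under (5).*

The estimators in [9, 18] withhold some vertices and then vote on them. This relies on independence between two large parts of the data, which is not available here. We analyze $\widehat S_{ML}$ directly in case 1 and threshold degrees in the other cases.

**Proof of Theorem 2.3. (Sufficiency).** Consider case 1. By the preceding proof, we may assume that $n^{m-1}D<K\log N$. It also suffices to exclude the sets $S$ with $1\le|S\setminus S^*|\le\delta n$, for some fixed $\delta>0$.

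Let $d_i$ be the sum of $L_e$ over the edges with $i\in e$ and $e\setminus\{i\}\subset S^*$. It has $M=\binom n{m-1}$ terms if $i\notin S^*$, and $M'=\binom{n-1}{m-1}$ terms otherwise. By (4), there is $\eta\in(0,1)$ such that eventually $ME_Q(\gamma)\ge(1+2\eta)\log N$. By (3), $\phi'(0)<0<\gamma<D=\phi'(1)$. So the supremum defining $E_Q(\gamma)$ is attained at some $s\in(0,1)$. Lemma 3.1(iii), applied to $sd_i$ and to $(s-1)d_i$, gives
$$
\begin{aligned}
\mathbb P(d_i\ge M\gamma-\eta\log N)&\le4N^\eta e^{-ME_Q(\gamma)}\le4N^{-1-\eta},&&i\notin S^*,\\
\mathbb P(d_i\le M\gamma)&\le4e^{(1-s)M\gamma+M'\phi(s)}\le n^{-1}N^{-2\eta+o(1)},&&i\in S^*.
\end{aligned}
$$
The last step uses $(M-M')|\phi(s)|\le Cn^{m-2}D=o(\log N)$, which holds because (3) forces $n\to\infty$. With probability tending to one, therefore,
$$
\min_{i\in S^*}d_i-\max_{i\notin S^*}d_i\ge\eta\log N.\tag{12}
$$

Let $T=S\setminus S^*$ and $U=S^*\setminus S$ have size $j\le\delta n$, and write
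$$
L(S)-L(S^*)=\sum_{i\in T}d_i-\sum_{i\in U}d_i+R_S .
$$
Edges with at most one vertex in $T\cup U$ cancel from $R_S$. What remains is a combination of at most $\binom{2j}2(2n)^{m-2}\le2^m\delta jn^{m-1}$ variables $L_e$, with coefficients bounded by $m$. Apply Lemma 3.1(iii) to $4R_S/\eta$. For $\delta$ small in terms of $\eta$, its hypothesis follows from $k\ge10n\log N$, and
$$
\mathbb P(R_S\ge\eta j\log N)\le4N^{-4j}\exp(C_\eta\delta j\log N)\le4N^{-3j}.
$$
There are at most $N^{2j}$ such sets $S$. Summing over $j\ge1$ and using (12) proves case 1.

In cases 2 and 3, consider $\sum_{e\ni i}(L_e-\mathbb E_QL)$. Its mean is $0$ for $i\notin S^*$ and at least $M'D$ for $i\in S^*$. Select the vertices at which it exceeds $M'D/2$. By Lemma 3.1(ii), the probability of any error is at most $N(Cr/\lambda)^{r/2}$ for every even $r\le\min(k,\lambda)$. Take $r=2\lfloor1/\epsilon\rfloor+2$ in case 2 and $r=2\lceil\log N\rceil$ in case 3.

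**(Necessity).** This follows from (6). ∎

Finally, consider testing. Under the null hypothesis, the edges are $k$-wise independent and all have law $Q$. Under the alternative, $A$ comes from a $k$-wise independent model. A test is *powerful* if both error probabilities tend to zero for all such laws.

**Theorem 2.4 (Testing).** *A powerful test exists if $\lambda_0\to\infty$ and $k\ge2$, or if (3) holds and $k\ge Ck_*$. Conversely, suppose that $\lambda_0\to0$ and $k\le c(\log^m(1/\lambda_0)/D)^{1/(m-1)}$. Then some null law is at total variation distance $o(1)$ from the law of $A$ in the independent planted model.*

**Proof. (Sufficiency).** The sum of all $L_e$ has variance at most $CN^mD$ under both hypotheses, and its two means differ by at least $\binom nmD$. Chebyshev's inequality settles the case $\lambda_0\to\infty$.

Under (3), reject when $\max_SL(S)\ge(1-\eta)\binom nmD$, with $\eta$ as in (9). Under the alternative, $L(S^*)$ exceeds this level with high probability, again by Chebyshev's inequality. Under the null, the proofs of (8) and (9) apply with $S^*=\emptyset$, $T=S$ and $j=n$. In Case 1, (8) rules out rejection. In Case 2, so does (9) with a union bound over the $\binom Nn\le(eN/n)^n$ sets.

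**(Necessity).** The independent model is obtained through Lemma 3.2 from the product of two independent arrays. One has law $\mathbb U$, and the other has tilts $\theta_e\mathbf 1\{e\subset S^*\}$. Replace the second array using Lemma 3.5(ii). The resulting edges are $k$-wise independent with law $Q$. ∎

## 3. Proof of Additional Lemmas

We have $D=\mathbb E_Q[Le^L-e^L+1]$, and the integrand is comparable to $L^2$ when $|L|\le b$. Consequently $\mathbb E_PL^2$, $\mathbb E_QL^2$, $\mathbb E_Q(e^L-1)^2$ and $D(Q\|P)$ are all at most $CD$.

### 3.1 A lemma for sufficiency

Bounds of the following type go back to [16]. We write $\mathbb E_0$ for expectation when the edges are mutually independent.

**Lemma 3.1.** *Let the edges be $k$-wise independent, each with law $P$ or $Q$. Let $X=\sum a_eL_e$ have at most $M$ terms, with $|a_e|\le a$, and put $Y=X-\mathbb EX$. There is a constant $C_a$, depending only on $a$ and $b$, such that:*

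*(i) $\mathbb E_0e^{sY}\le e^{C_as^2MD}$ for $|s|\le2$;*

*(ii) $\|Y\|_r\le C_a\sqrt{rMD}$ for even $r$ with $2\le r\le\min(k,MD)$;*

*(iii) if $k\ge2|x|+C_aMD+2$, then $\mathbb P(X\ge x)\le4e^{-x}\,\mathbb E_0e^X\le4e^{-x+C_aMD}$.*

**Proof.** We enlarge $C_a$ as needed. Part (i) holds because the summands of $Y$ are bounded and centered, with variances at most $Ca^2D$. For (ii), use $\mathbb EY^r=\mathbb E_0Y^r\le r!\,s^{-r}\,\mathbb E_0\cosh(sY)$ with $s=\sqrt{r/(MD)}$.

For (iii), note that $|\mathbb EX|\le CaMD$. Together with (i), this gives the second inequality. Put $y=x-\mathbb EX$. Since $\mathbb E_0e^Y\ge1$, the first inequality is trivial if $y\le0$.

Otherwise let $r$ be the largest even integer not exceeding $k$, and let $p(z)=\sum_{j\le r}z^j/j!$. This polynomial is positive on $\mathbb R$, increases on $[0,\infty)$, and satisfies $p(z)\le e^z+z^r/r!$. As $r\ge2y$, Markov's inequality for a Poisson variable of mean $y$ gives $p(y)\ge e^y/2$. Also $\mathbb E_0Y^r/r!\le2^{-r}\mathbb E_0\cosh(2Y)\le1$, because $r$ is at least a large multiple of $MD$. Hence
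$$
\mathbb P(Y\ge y)\le\frac{\mathbb E_0\,p(Y)}{p(y)}\le4e^{-y}\,\mathbb E_0e^Y.\qquad∎
$$

### 3.2 Lemmas for necessity

**Lemma 3.2.** *There are a random variable $\omega$, a function $\theta=\theta(\omega)\in[0,1-\kappa]$ with $\mathbb E\theta^2\le CD$, and a channel with the following property. Let $X$ be a bit with conditional mean $q^2(1-\theta x)$ given $\omega$. On input $(\omega,X)$, the output has law $Q$ if $x=0$ and law $P$ if $x=1$.*

**Proof.** We use the standard decomposition of a centered law into centered two-point laws. Let $\xi=e^L-1$. With probability $Q(\xi=0)$, set $\theta=0$ and output a sample from $Q(\cdot\mid\xi=0)$. On the remaining probability, draw a pair $(u,u')$ with $\xi(u)<0<\xi(u')$ from the measure
$$
\frac{\xi(u')-\xi(u)}{\mathbb E_Q\xi_+}\,Q(du)\,Q(du'),
$$
whose total mass is $Q(\xi\ne0)$. Let $Q'$ be the law on $\{u,u'\}$ under which $\xi$ has mean zero, and let $P'=(1+\xi)Q'$. These laws average to the restrictions of $Q$ and $P$ to $\{\xi\ne0\}$.

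Label the two points so that $Q'=\mathrm{Bern}(p_0)$ with $p_0\le1/2$, and write $P'=\mathrm{Bern}(p_1)$. Since $(p_1-p_0)^2/p_0\le\mathbb E_{Q'}\xi^2$, the average of this ratio is at most $CD$.

Put $\pi=\min(1,2e^bp_0)$ and $a_x=p_x/\pi$. The bound $|L|\le b$ gives $a_0,a_1\in[\kappa,1-\kappa]$. With probability $1-\pi$, set $\theta=0$ and output $0$. Otherwise set
$$
\theta=\frac{|a_1-a_0|}{|a_1-a_0|+\kappa}\le1-\kappa,
$$
and output $1$ with probability $a_0+(a_1-a_0)(1-X/q^2)/\theta$. This number is within $\kappa$ of $a_1$ if $X=0$ and within $\kappa$ of $a_0$ if $X=1$, so it lies in $[0,1]$. Its mean is $a_x$, as required.

Given the pair, the mean of $\theta^2$ is at most $(p_1-p_0)^2/(\kappa^2p_0)$. Let $\omega$ record all choices made before $X$ is read. ∎

The next lemma shows that the changes in $X^1$ inside and outside $V$ cancel when $V$ is hidden.

**Lemma 3.3.** *If $\lambda\log N\to0$, the law of $X^1$ given $(\omega,S^*)$ is at expected total variation distance $o(1)$ from $\mathbb U$.*

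**Proof.** Fix $S^*$ and put $w_e=\alpha\theta_e$, so that $\mathbb Ew_e^2\le C\lambda/N^{m-1}$.

We first remove the positive parts. Fix $V$ and let $\tau_i=\mathbb E_{\mathbb U}(\Pi_i-2)_+$. Take $r=4\log N$, so that $r\alpha\to0$. Since $(\Pi_i-2)_+\le2^{1-r}\exp(r\sum_{e\in\mathcal E_i}w_e\sigma_e)$ and $|\mathcal E_i|\le N^{m-1}$,
$$
\mathbb E_\omega\tau_i\le2^{1-r}e^{Cr^2\lambda}\le N^{-2}
$$
for large $N$. The density of the block $\mathcal E_i$ is $(2-\Pi_i)_+/(1+\tau_i)$, which is within $2\tau_i$ of $2-\Pi_i$ in $L^1(\mathbb U)$. Replacing every block density by $2-\Pi_i$ changes the joint density by at most $\prod_i(1+2\tau_i)-1$ in $L^1(\mathbb U)$. The $\tau_i$ are independent, so this error has mean $O(1/N)$.

Let $\Lambda$ be the resulting signed density, averaged over $V$. To compute it, give each vertex a pair $(y_i,z_i)$, where $y_i$ indicates membership in $V$. For $i\in S^*$ the pair is $(1,0)$. For $i\notin S^*$ it equals $(1,1)$, $(0,0)$ or $(0,1)$, with signed weights $\frac12$, $1$ and $-\frac12$ respectively. Let $\widetilde{\mathbb E}$ denote summation against the product of these weights. Then
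$$
\Lambda=\widetilde{\mathbb E}\prod_e\Big(1+w_e\sigma_e\sum_{i\in e}z_i\prod_{j\in e\setminus\{i\}}y_j\Big).
$$
Indeed, the inner sum is $|e\setminus S^*|$ for $e\subset V$, is $z_i$ for $e\in\mathcal E_i$, and is $0$ otherwise. For $i\notin V$, summing over $z_i$ gives the factor $\frac12(2-\Pi_i)$.

All moments $\widetilde{\mathbb E}[y_i^sz_i^{s'}]$ lie in $[0,1]$, and they vanish when $s=0$ and $s'\ge1$. The constant coefficient of $\Lambda$ is $1$. For a set $H$ of $d\ge1$ edges, the coefficient of $\prod_{e\in H}\sigma_e$ is at most $m^d\prod_{e\in H}w_e$ in absolute value. In any nonzero term of this coefficient, every vertex covered by $H$ occurs in a $y$-factor, and there are $(m-1)d$ such factors. So the coefficient vanishes unless $H$ covers at most $u=\min(N,(m-1)d)$ vertices.

The number of such sets $H$ is at most
$$
\binom Nu\frac{u^{md}}{d!}\le\Big(\frac{eN}u\Big)^u\,(md)^d\,u^u\,N^{(m-1)d-u}\Big(\frac ed\Big)^d\le(CN^{m-1})^d.
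$$
By orthogonality, $\mathbb E_\omega\|\Lambda-1\|^2_{L^2(\mathbb U)}\le\sum_{d\ge1}(C\lambda)^d\to0$. ∎

We now turn approximate moment matching into exact matching. The idea of adding a correcting measure is from [1, 14]. The bound in [14] loses a factor $e^k$, which is too much here. We avoid that loss by using the noise already present in $X^2$.

For a law $\mu$ on bit arrays, write $d\mu/d\mathbb U=\sum_H\widehat\mu(H)\prod_{e\in H}\sigma_e$. Let $T_\kappa\mu$ be the law obtained by resampling each bit from $\mathrm{Bern}(q)$, independently with probability $\kappa$.

**Lemma 3.4.** *There is a law $\nu$, depending measurably on $\mu$, that agrees with $\mathbb U$ on every $k$ coordinates and satisfies*
$$
d_{TV}(\nu,T_\kappa\mu)\le2\Big(\sum_{1\le|H|\le k}C^{|H|}\,\widehat\mu(H)^2\Big)^{1/3}.
$$

**Proof.** Let the $I_e$ be i.i.d. $\mathrm{Bern}(1-\kappa)$, and put $\zeta_e=\frac{1-\kappa}\kappa(1-I_e)$. We first show that, for a constant $B=B(\kappa)$, every nonzero multilinear polynomial $F$ with values in a Euclidean space satisfies
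$$
\mathbb E\frac1{\Phi_F(\zeta)}\le\frac1{\mathbb E|F(\zeta)|^2},\qquad\text{where }\Phi_F=\sum_HB^{|H|}|\partial_HF|^2.\tag{13}
$$
Here $\partial_H=\prod_{e\in H}\partial_e$, and the sum includes $H=\emptyset$.

In one variable, write $F=a+(\zeta-\mathbb E\zeta)a'$ and $s=\mathbb E|F|^2=|a|^2+\mathrm{Var}(\zeta)|a'|^2$. Then $\Phi=|F|^2+B|a'|^2$ has variance at most $B'|a'|^2s$, where $B'$ depends only on $\kappa$. If $B\ge2B'$ is large enough, then $\Phi\ge s/2$ pointwise, and
$$
\mathbb E\frac1\Phi=\frac1{\mathbb E\Phi}+\frac1{(\mathbb E\Phi)^2}\,\mathbb E\frac{(\Phi-\mathbb E\Phi)^2}\Phi\le\frac{1+2B'|a'|^2/s}{s+B|a'|^2}\le\frac1s .
$$
With several variables, decompose $F$ in the same way in the last one. Apply the one-variable bound to the vectors $(B^{|H|/2}\partial_Ha)_H$ and $(B^{|H|/2}\partial_Ha')_H$. The average of $1/\Phi_F$ over the last variable is then at most $1/\Phi_G$, where $G=(a,\sqrt{\mathrm{Var}\,\zeta}\;a')$. Since $\mathbb E|G|^2=\mathbb E|F|^2$, induction proves (13).

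From now on we identify bit arrays with their $\sigma$-values and multiply arrays coordinatewise. Define
$$
f(z)=\sum_{1\le|H|\le k}\widehat\mu(H)\prod_{e\in H}z_e,\qquad\Theta(z)=\sum_H(B\max\sigma_e^2)^{|H|}\,(\partial_Hf(z))^2 .
$$
If $f=0$, take $\nu=T_\kappa\mu$. Otherwise fix an array $y$ and let $F(z)=f(yz)$, so that $\Phi_F(\zeta)\le\Theta(y\zeta)$. The variables $I_e$ and $\zeta_e$ have equal means, and $\mathrm{Var}\,I_e\le\mathrm{Var}\,\zeta_e$ because $\kappa\le1/2$. By multilinearity, $\mathbb EF(I)^2\le\mathbb EF(\zeta)^2$. So (13) gives
$$
\mathbb E[1/\Theta(y\zeta)]\cdot\mathbb Ef(yI)^2\le1\qquad\text{for every array }y.\tag{14}
$$

Let $\delta>0$ and $h=\min(1,\delta/\sqrt\Theta)$. Draw $Y'\sim\mu$ and $Y''\sim\mathbb U$, independently of each other and of $I$. Then $Y=IY'+(1-I)Y''$ has law $T_\kappa\mu$. Define the measure
$$
\mu_0(\cdot)=\mathbb E\big[h(Y''\zeta)\,\mathbf 1\{Y\in\cdot\}\big]\le T_\kappa\mu .
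$$
Let $\varphi$ depend on at most $k$ coordinates. Given $I$ and $Y''$, the value $\varphi(Y)$ depends on at most $k$ coordinates of $Y'$, all with $I_e=1$. In computing $\int\varphi\,d\mu_0$, we may therefore draw $Y'$ from $\mathbb U$ and insert the factor $1+f(Y'I)$. After this change, $Y\sim\mathbb U$ is independent of $I$. Since $Y'I=YI$ and $Y''\zeta=Y\zeta$,
$$
\int\varphi\,d\mu_0=\int\varphi\psi\,d\mathbb U,\qquad\text{where }\psi(y)=\mathbb E\big[h(y\zeta)(1+f(yI))\big].
$$
By (14) and the Cauchy–Schwarz inequality, $\psi\le1+\delta$ everywhere. Hence
$$
\nu=\frac{\mu_0+(1+\delta-\psi)\,\mathbb U}{1+\delta}
$$
is a probability law that agrees with $\mathbb U$ on every $k$ coordinates.

Both $\nu$ and $T_\kappa\mu$ dominate $\mu_0/(1+\delta)$, and $1-h\le\Theta/\delta^2$. So their distance is at most $\delta+\mathbb E\Theta(Y''\zeta)/\delta^2$. The coordinates of $Y''\zeta$ are independent, centered and bounded, which gives $\mathbb E\Theta(Y''\zeta)\le\sum_{1\le|H|\le k}C^{|H|}\widehat\mu(H)^2$. Take $\delta$ to be the cube root of this sum. ∎

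**Lemma 3.5.** *Consider either of the following arrays, with the stated value of $\beta$:*

*(i) the array $X^2$, with $\beta=\lambda$;*

*(ii) conditionally independent bits with tilts $\theta_e\mathbf 1\{e\subset S'\}$, where $S'$ is a uniform $n$-subset of $V=[N]$, with $\beta=\lambda_0$.*

*Suppose that $\beta\to0$ and $k\le c(\log^m(1/\beta)/D)^{1/(m-1)}$. Then the law of the array given $(\omega,V)$ is at expected total variation distance $o(1)$ from a law that agrees with $\mathbb U$ on every $k$ coordinates.*

**Proof.** In case (i) we may fix $V$ with $\big||V|-(N+n)/2\big|\le\sqrt N\log N$, since this event has probability tending to one. For an $n$-set $S\subset V$, let $x\in\mathbb R^V$ be its indicator, and put $u=\rho\mathbf 1_V$ and $\bar x=x-u$.

Define a tensor $\Gamma(S)$ as follows. In case (ii), $\Gamma(S)=x^{\otimes m}$. In case (i), expand $x^{\otimes m}=(u+\bar x)^{\otimes m}$ and keep only the terms with at least two factors $\bar x$. Its entry at an edge $e\subset V$ is then
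$$
\Gamma_e(S)=\mathbf 1\{e\subset S\}-\rho^m-\alpha\sum_{i\in e}(x_i-\rho)=g_e(S)-\bar g .
$$

In both cases the tilt at $e\subset V$ is $\theta_e'\Gamma_e(S')$, where $0\le\theta'_e\le2\theta_e$ and $\theta_e'$ depends only on $\theta_e$. The tilts lie in $[-o(1),1-\kappa]$, so they remain valid after division by $1-\kappa$. The law of the array is therefore $T_\kappa\mu$, where $\mu$ is the mixture over $S'$ with these larger tilts. For sets $H$ of edges inside $V$,
$$
\mathbb E_\omega\,\widehat\mu(H)^2\le(CD)^{|H|}\Big(\mathbb E\prod_{e\in H}\Gamma_e(S')\Big)^2,
$$
and all other coefficients vanish.

We now use the overlap computation familiar from [12]. The terms are squares, so their sum over $|H|=d$ is at most $1/d!$ times the sum over all $d$-tuples of tensor indices. Let $S_1,S_2$ be independent uniform $n$-subsets of $V$, and put $G=\langle\Gamma(S_1),\Gamma(S_2)\rangle$. By Lemma 3.4 and Jensen's inequality, it suffices to prove
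$$
\mathbb E\sum_{d=1}^k\frac{(CD|G|)^d}{d!}\to0.\tag{15}
$$

Let $J=|S_1\cap S_2|$, which is hypergeometric with mean $t=n^2/|V|\asymp n^2/N$. Put $Z=J+t$ and $\Psi=(J-t)^2/Z$. The binomial Chernoff bounds hold for sampling without replacement [10], so
$$
\mathbb P(J\ge t+y)\le e^{-y^2/(2t+y)},\qquad\mathbb P(J\le t-y)\le e^{-y^2/(2t)}.
$$
It follows that $\mathbb P(\Psi\ge s)\le2e^{-s/2}$.

In case (ii), $G=J^m\le Z^m$. In case (i), we have $|u|^2\le Ct$ and
$$
\langle\bar x_1,u\rangle=\langle\bar x_2,u\rangle=\rho(n-\rho|V|),\qquad\langle\bar x_1,\bar x_2\rangle=J-t+\frac{(n-\rho|V|)^2}{|V|}.
$$
Here $|n-\rho|V||\le\rho\sqrt N\log N$, $t\asymp\rho^2N$ and $\rho\log N\to0$. So $|\langle\bar x_1,u\rangle|$ and the last fraction are both at most $\min(t,\sqrt t)$ for large $N$. Each displayed inner product is therefore at most $C\min(Z,\sqrt{Z(1+\Psi)})$ in absolute value. Every term of $G$ is a product of $m$ inner products. At least two are of the displayed kinds, and the others of neither kind equal $|u|^2$. Hence, in case (i),
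$$
|G|\le CZ^{m-1}\min(Z,1+\Psi).
$$

Split (15) at $J_0=t\beta^{-1/(2m)}$. On $\{J\le J_0\}$ we have $D|G|\le C\sqrt\beta\,(1+\Psi)$ in both cases. This part contributes at most $\mathbb Ee^{C\sqrt\beta(1+\Psi)}-1$, which tends to zero.

For an integer $j>J_0$, we have $\mathbb P(J=j)\le(et/j)^j\le\beta^{j/(3m)}$, and $|G|\le Cj^m$ on $\{J=j\}$. Since $d!\le k^d$ for $d\le k$, every $y\ge0$ satisfies
$$
\sum_{d\le k}\frac{y^d}{d!}\le\sum_{d\ge0}\frac{(yk^{m-1})^d}{(d!)^m}\le\exp\big(m(yk^{m-1})^{1/m}\big).
$$
On $\{J=j\}$, the sum in (15) is thus at most $\exp(Cj(Dk^{m-1})^{1/m})$. This is at most $\beta^{-j/(6m)}$ if $c$ is small. So $\{J>J_0\}$ contributes at most $\sum_{j\ge1}\beta^{j/(6m)}\to0$. This proves (15). ∎
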